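# Convergent Off-Policy Actor-Critic Without Importance Ratios, Mixing or Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Maei (2018) stated a convergence theorem for an off-policy actor-critic with a linear state-value critic and linear complexity. It assumes finitely many states, an irreducible aperiodic chain, and a fixed, known behavior policy. We remove all three assumptions, keeping the objective and the linear complexity. Our algorithm, Splice-AC, reads one trajectory once and never evaluates or estimates an importance ratio. States and actions may lie in arbitrary standard Borel spaces, the dynamics need only be measurable, and the behavior may be unknown and history dependent. The data must obey a law of large numbers and cover the target policies, with no bound on mixing or coverage. We prove that the error of the actor's direction, relative to the true gradient, tends to zero almost surely, however poorly the features represent the value function. With an added comparison step, the iterates converge almost surely to the set of global maximizers over the compact parameter set. We also give a finite-sample bound that contains no mixing time, and show that coverage is necessary.

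## 1. Introduction and Related Works

An off-policy learner improves one policy from experience gathered by another. Often that experience is a log left by people or by earlier systems. The action probabilities were not recorded, the states are continuous, and nothing is known about how quickly the process forgets its past. We ask whether a linear-complexity actor-critic can still converge on such data.

Degris et al. (2012) proposed to maximize the value averaged over the states that the behavior visits. Maei (2018) derived exact-gradient updates for this objective, and Imani et al. (2018) proved a related policy gradient theorem. Maei's Theorem 3 asserts almost sure convergence of his Gradient-AC algorithm in a finite ergodic MDP with known importance ratios.

Later guarantees restrict the problem or leave an error floor. For finite MDPs with a known behavior policy, Zhang et al. (2020) show that the gradient norm comes arbitrarily close, infinitely often, to being bounded by a bias due to the critics. The finite-sample bounds of Xu et al. (2021) and Chen et al. (2021) contain approximation errors. Bai et al. (2025) allow partial coverage and evolving behavior in finite ergodic MDPs, under linear realizability. Hamza & Chen (2026) obtain $\tilde O(\epsilon^{-2})$ sample complexity under irreducibility alone, in the tabular case.

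In this paper we prove convergence with no error floor, in general spaces, with an unknown behavior policy and without mixing (Theorem 3). To our knowledge, no earlier actor-critic has such a guarantee. Dropping mixing is a real obstacle: no procedure consistently estimates the regression function of every bounded stationary ergodic process (Nobel, 1999). So we cannot begin by learning a model or a value function nonparametrically. Instead, the learner proposes an action, waits for the stream to show a similar state-action pair, and continues from that transition. The key step is to show that these waiting times cannot concentrate on a small set of atypical transitions.

Several ingredients are borrowed. Assembling episodes from logged transitions goes back to Fonteneau et al. (2010) and, for discrete problems, Mandel et al. (2016). The closest result is that of Giegrich et al. (2023), who prove mean-square consistency of nearest-neighbor resampling for evaluating a fixed deterministic policy. They store the data and assume independent episodes, equicontinuous dynamics and continuous rewards. Waiting for a quantized pattern to recur is used in ergodic forecasting (Morvai et al., 1996). Combining a non-concentration bound with approximation by simple functions is the method of Stone (1977); Hanneke (2021) and Blanchard (2022) develop related arguments for dependent data. The actor uses the likelihood-ratio gradient of Williams (1992).

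## 2. RL Setting and Notations

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel, and $\gamma\in[0,1)$. The learner receives one trajectory $s_0,a_0,r_1,s_1,\dots$. Its own random numbers, called *coins*, are independent of this trajectory.

Let $\mathcal F_t$ be the history up to and including $s_t$, and let $\mathcal F_t^+$ also include $a_t$. The *behavior* $b_t$ is the conditional law of $a_t$ given $\mathcal F_t$. It is not revealed to the learner.

The target policy $\pi_w$, $w\in\mathbb R^K$, has a jointly measurable density $\pi_w(a|s)$ with respect to a $\sigma$-finite measure $da$. Its value functions are $V^w$ and $Q^w$. The actor is confined to a nonempty compact set $\mathcal C$ that is the closure of its interior, and $\Gamma$ is a measurable nearest-point map onto $\mathcal C$. The critic is $\theta^\top\phi(s)$, with measurable features $\phi(s)\in\mathbb R^n$ scaled so that $\|\phi(s)\|\le1$.

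## 3. The Problem Formulation

We make three assumptions on the data.

**(A1)** Given $\mathcal F_t^+$, the pair $(r_{t+1},s_{t+1})$ has law $P(\cdot|s_t,a_t)$. For every $(s,a)$, the reward has second moment at most $\sigma^2$.

**(A2)** There is a probability measure $\mu$ on $\mathcal S\times\mathcal A$, possibly random, such that for each bounded measurable $f$,
$$\frac1T\sum_{t<T}f(s_t,a_t)\to\int f\,d\mu\quad\text{a.s.}$$

**(A3)** Put $\xi_t(w,R)=\sup_E\,[\pi_w(E|s_t)-R\,b_t(E)]$, the supremum being over measurable $E\subseteq\mathcal A$. For each $w\in\mathcal C$,
$$\lim_{R\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t<T}\xi_t(w,R)=0\quad\text{a.s.}$$

The supremum may be restricted to a countable algebra, so $\xi_t$ is measurable. Write $d$ for the state marginal of $\mu$. By (A1), all value functions are bounded by $\bar V=\sigma/(1-\gamma)$.

On the policies and features we assume the following, for some $\kappa<\infty$ and all $s,w,v$.

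**(P1)** The density is continuously differentiable in $w$, and $\int\|\nabla\log\pi_w(a|s)\|^2\pi_w(a|s)\,da\le\kappa^2$.

**(P2)** $\int\|\nabla\pi_w(a|s)-\nabla\pi_v(a|s)\|\,da\le\kappa\|w-v\|$.

**(F1)** $\Sigma=\mathbb E_d[\phi\phi^\top]$ is nonsingular a.s.

For bounded measurable $h$, put $J^h(w)=\mathbb E_d[h(s)V^w(s)]$. The actor's objective and the critic's least-squares solution are
$$J(w)=\mathbb E_d[V^w(s)],\qquad\theta^*(w)=\Sigma^{-1}J^\phi(w).$$
If the features include a constant, the normal equations give $J(w)=\theta^*(w)^\top\mathbb E_d[\phi]$. This is the objective of Maei's Gradient-AC.

The assumptions hold in the following cases.

- (A2) holds for every stationary process, by Birkhoff's theorem, with $\mu$ deterministic in the ergodic case. It also holds for positive Harris recurrent chains from any initial state.
- Given (A2), (A3) holds if $b_t=\pi_b(\cdot|s_t)$ and $\pi_w(\cdot|s)\ll\pi_b(\cdot|s)$ for $d$-almost every $s$. Indeed, $\xi_t$ is then a bounded function of $s_t$ that decreases to zero $d$-a.e. as $R\to\infty$. No moment condition on the importance ratio is needed.
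- (A3) still holds if only $b_t\ge\varepsilon\pi_b(\cdot|s_t)$ for such a $\pi_b$ and some $\varepsilon>0$, with the rest of the behavior depending arbitrarily on the history.
- (P1) and (P2) follow from uniformly bounded scores and score derivatives. They also hold for Gaussian policies with mean $w^\top\phi(s)$ and fixed variance, whose scores are unbounded.

Thus Maei's hypotheses imply ours, provided his bound on the rewards is read as uniform in the action. That is automatic for finite $\mathcal A$.

## 4. Value-Function Approximation: Spliced Episodes

**Epochs and cells.** Divide time into consecutive *epochs* $I_0,I_1,\dots$ with $|I_k|=4^k$. Divide $I_k$ into $2^k$ *blocks* of length $2^k$. Epoch $k$ ends before time $\frac43 4^k$, so (A2) and (A3) also hold for averages over $I_k$.

Fix nested finite partitions of $\mathcal S\times\mathcal A$ that together generate its $\sigma$-algebra. We require the $k$-th partition to have $N_k=o(2^k)$ *cells*, and write $c_k(s,a)$ for the cell containing $(s,a)$. For example, $c_k$ may record membership in the first $\lfloor k/2\rfloor$ sets of a generating sequence. On a cube, it may record leading binary digits of the coordinates.

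**Spliced episodes.** Given $w$, one episode is run in each block of epoch $k$, with fresh coins. Draw $\tau_0$ uniformly from the block. Then, for $i=0,1,\dots$:

1. Put $x_i=s_{\tau_i}$ and draw a *proposal* $\tilde a_i\sim\pi_w(\cdot|x_i)$.
2. Wait for the first time $u_i\ge\tau_i$ in the block at which $c_k(s_{u_i},a_{u_i})=c_k(x_i,\tilde a_i)$.
3. If $u_i$ exists and is not the last time of the block, put $\tau_{i+1}=u_i+1$. Otherwise stop, put $\ell=i$, and put $\tau_j=\infty$ for $j>\ell$.

With $\bar r_t=\mathbb E[r_{t+1}|\mathcal F_t^+]$, define the return and its bounded counterpart,
$$Y=\sum_{i<\ell}\gamma^ir_{u_i+1},\qquad\bar Y=\sum_{i<\ell}\gamma^i\bar r_{u_i}.$$
We write $\mathbb P_k$ and $\mathbb E_k$ for the law of the episode in a uniformly chosen block of epoch $k$, *given all the data*. Under $\mathbb P_k$, the start $\tau_0$ is uniform on $I_k$.

**Lemma 1** (Averaging over Blocks). *For each $k$, let $(X_{k,j})_{1\le j\le2^k}$ be adapted to a filtration $(\mathcal G_{k,j})_j$, with $\mathbb E\|X_{k,j}\|^2\le C_0$. Then*
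$$2^{-k}\sum_j\big(X_{k,j}-\mathbb E[X_{k,j}|\mathcal G_{k,j-1}]\big)$$
*has second moment at most $C_02^{-k}$ and tends to zero a.s.*

*Proof.* Martingale differences are orthogonal, and the resulting bounds are summable in $k$. ∎

The next lemma, a Hardy-type inequality, takes the place of mixing. Fix a block, and put $c_t=c_k(s_t,a_t)$ and $p_t^c=\mathbb P(c_t=c\,|\,\mathcal F_t)$. Start with all cells empty. At each time $t$ of the block, deposit a mass $y_t^c\ge0$ in every cell $c$, and then empty the cell $c_t$. Let $Z_t$ be the mass removed at time $t$, and $W^c$ the mass left in cell $c$ at the end. We call the numbers $Z_t$ and $W^c$ *lots*.

**Lemma 2** (Size of the Lots). *Let the $y_t^c$ be bounded, $\mathcal F_t$-measurable, and zero when $p_t^c=0$. Conditionally on the history at the start of the block, and with $0/0=0$,*
$$\mathbb E\Big[\sum_tZ_t^2+\sum_c(W^c)^2\Big]\le4\,\mathbb E\sum_{t,c}\frac{(y_t^c)^2}{p_t^c}.$$

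*Proof.* Let $X_t^c$ be the mass in cell $c$ just after the deposit at time $t$. It is $\mathcal F_t$-measurable. The deposit raises the squared mass of the cell by
$$(X_t^c)^2-(X_t^c-y_t^c)^2\le2X_t^cy_t^c.$$
Summed over $t$ and $c$, these increments telescope to the sum of the squared lots.

Call the left side of the claim $S$; it is finite. Since $Z_t=X_t^{c_t}$, we have $\mathbb E\sum_{t,c}(X_t^c)^2p_t^c=\mathbb E\sum_tZ_t^2\le S$. By Cauchy–Schwarz,
$$S\le2\,\mathbb E\sum_{t,c}X_t^cy_t^c\le2\sqrt S\,\Big(\mathbb E\sum_{t,c}(y_t^c)^2/p_t^c\Big)^{1/2}.\qquad∎$$

**Lemma 3** (Episodes Neither Stop Early nor Concentrate). *Assume (A3) and fix $w\in\mathcal C$. Almost surely, for every $i\ge0$,*
$$\lim_{\eta\downarrow0}\ \limsup_{k\to\infty}\ \max_{B\subseteq I_k,\ |B|\le\eta4^k}\mathbb P_k\big(\tau_i\in B\cup\{\infty\}\big)=0.\tag{1}$$

*Proof.* Apply Lemma 2 in every block with $y_t^c=p_t^c$. The lots of a block sum to $2^k$, and the sum of their squares has conditional mean at most $4\cdot2^k$. So the fraction of the block's mass lying in lots larger than $M$ has conditional mean at most $4/M$.

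Let $\nu_k(M)$ be this fraction for the whole epoch. By Lemma 1, almost surely $\limsup_k\nu_k(M)\le4/M$ for all positive integers $M$. Fix data for which this and (A3) hold. The rest of the proof is deterministic.

Equation (1) holds for $i=0$ because $\tau_0$ is uniform. Suppose it holds for $i$, and put $m(t)=4^k\mathbb P_k(\tau_i=t)$. For $U>0$, the set $\{m>U\}$ has at most $4^k/U$ elements.

Let $|B|\le\eta4^k$. Call a pair $(t,c)$ *bad* if a proposal made at time $t$ and falling in cell $c$ leads to $\tau_{i+1}\in B\cup\{\infty\}$. This depends only on the data and on $B$. By the definition of $\xi_t$, the probability of a bad proposal, given $\tau_i=t$, is at most
$$\xi_t(w,R)+R\sum_{c:\,(t,c)\text{ bad}}p_t^c.$$

The deposit $p_t^c$ of a bad pair ends in a lot $Z_u$ with $u+1\in B$, in a lot $Z_u$ with $u$ last in its block, or in a lot $W^c$. The epoch has at most $\eta4^k+(N_k+1)2^k$ such lots. Separating those larger than $M$ from the others gives
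$$4^{-k}\sum_{(t,c)\text{ bad}}p_t^c\le\nu_k(M)+M\big(\eta+(N_k+1)2^{-k}\big).$$
Therefore
$$\begin{aligned}\mathbb P_k(\tau_{i+1}\in B\cup\{\infty\})\le{}&\mathbb P_k(\tau_i\in\{m>U\}\cup\{\infty\})+U4^{-k}\sum_{t\in I_k}\xi_t(w,R)\\&+UR\Big[\nu_k(M)+M\big(\eta+(N_k+1)2^{-k}\big)\Big].\end{aligned}$$
The right side does not depend on $B$. Let $k\to\infty$, $\eta\downarrow0$, $M\to\infty$, $R\to\infty$ and $U\to\infty$, in that order. The third term vanishes in the first three limits, the second by (A3), and the first by the induction hypothesis. ∎

**Theorem 1** (Values from Spliced Episodes). *Assume (A1)–(A3). For each $w\in\mathcal C$ and bounded measurable $h$,*
$$F_k^h(w):=\mathbb E_k[h(x_0)\bar Y]\to J^h(w)\quad\text{a.s.}$$

*Proof.* Write $V=V^w$, $Q=Q^w$ and $D_t=\bar r_t+\gamma V(s_{t+1})-Q(s_t,a_t)$. The Bellman equations give
$$V(s)=\int Q(s,a)\,\pi_w(da|s),\qquad\mathbb E[D_t|\mathcal F_t^+]=0.\tag{2}$$
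Since $x_{i+1}=s_{u_i+1}$, telescoping gives
$$\begin{aligned}\bar Y-V(x_0)={}&\sum_{i<\ell}\gamma^iD_{u_i}+\sum_{i\le\ell}\gamma^i\big[Q(x_i,\tilde a_i)-V(x_i)\big]\\&+\sum_{i<\ell}\gamma^i\big[Q(s_{u_i},a_{u_i})-Q(x_i,\tilde a_i)\big]-\gamma^\ell Q(x_\ell,\tilde a_\ell).\end{aligned}\tag{3}$$
By (A2), $\mathbb E_k[h(x_0)V(x_0)]\to J^h(w)$. It remains to multiply each of the four terms by $h(x_0)$ and show that its $\mathbb E_k$-mean vanishes.

*First term.* The event $\{i<\ell,\ u_i=u\}$, and the value of $x_0$ on it, are determined by $\mathcal F_u^+$ and the coins. By (2), the term has mean zero given the history at the start of the block. Its average over the coins is bounded and is determined by the history at the start of the next block. Lemma 1 applies.

*Second term.* The event $\{i\le\ell\}$ is decided before $\tilde a_i$ is drawn. By (2), the $\mathbb E_k$-mean is exactly zero.

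*Third term.* Consider the countable family of functions $Q'$ that are constant on the cells of some level and take rational values in $[-\bar V,\bar V]$. Since the partitions generate the $\sigma$-algebra, this family approximates $Q$ in $L^1$ of any finite measure. For each $Q'$, put
$$\Delta=|Q-Q'|,\qquad\bar\Delta(s)=\int\Delta(s,a)\,\pi_w(da|s).$$
Fix data for which (1) holds and (A2) holds for all the functions $\Delta+\bar\Delta$.

Fix $i$ and $\varepsilon>0$. Choose $\eta$ so that the limsup in (1) is below $\varepsilon$ for both $i$ and $i+1$. Then choose $Q'$ with $\int(\Delta+\bar\Delta)\,d\mu<\varepsilon\eta$, by approximating in $L^1(\mu+d\otimes\pi_w)$. By (A2) and Markov's inequality, the set
$$B=\{t\in I_k:\Delta(s_t,a_t)+\bar\Delta(s_t)>\varepsilon\}$$
has at most $\eta4^k$ elements for large $k$.

For large $k$ we also have $Q'(s_{u_i},a_{u_i})=Q'(x_i,\tilde a_i)$, because the two pairs share a cell. Hence
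$$\begin{aligned}\mathbb E_k\big[\mathbf 1_{i<\ell}|Q(s_{u_i},a_{u_i})-Q(x_i,\tilde a_i)|\big]&\le\mathbb E_k[\mathbf 1_{i<\ell}\Delta(s_{u_i},a_{u_i})]+\mathbb E_k[\mathbf 1_{i\le\ell}\bar\Delta(x_i)]\\&\le2\varepsilon+2\bar V\big[\mathbb P_k(\tau_{i+1}\in B+1)+\mathbb P_k(\tau_i\in B)\big]\\&\le(2+4\bar V)\varepsilon\end{aligned}$$
for large $k$. Each summand therefore vanishes, and dominated convergence handles the sum over $i$.

*Fourth term.* For every $i$, we have $\mathbb E_k\gamma^\ell\le\gamma^i+\mathbb P_k(\tau_i=\infty)$. By Lemma 3, $\mathbb E_k\gamma^\ell\to0$. ∎

## 5. The Gradient Direction of $J(w)$

Along an episode, define the TD errors and the actor trace by
$$\delta_i=r_{u_i+1}+\gamma\theta^\top\phi(x_{i+1})-\theta^\top\phi(x_i)\quad(i<\ell),\qquad\delta_\ell=-\theta^\top\phi(x_\ell),$$
$$\psi_i=\psi_{i-1}+\nabla\log\pi_w(\tilde a_i|x_i),\qquad\psi_{-1}=0.$$
The score is evaluated at the proposal, which has exactly the target law. Telescoping gives
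$$\sum_{i\le\ell}\gamma^i\delta_i=Y-\theta^\top\phi(x_0),\qquad G:=\sum_{i\le\ell}\gamma^i\delta_i\psi_i=G^0-\Psi\theta,\tag{4}$$
where
$$G^0=\sum_{i<\ell}\gamma^ir_{u_i+1}\psi_i,\qquad\Psi=\sum_{i\le\ell}\gamma^i\nabla\log\pi_w(\tilde a_i|x_i)\,\phi(x_i)^\top.$$
Let $\bar G^0$ be $G^0$ with $\bar r_{u_i}$ in place of $r_{u_i+1}$.

**Lemma 4** (Smoothness, Uniformly over the Data). *Assume (A1), (P1), (P2) and $|h|\le1$. For any block, put $\Phi(w)=\mathbb E[h(x_0)\bar Y\mid\text{data}]$. Then*
$$\nabla\Phi(w)=\mathbb E[h(x_0)\bar G^0\mid\text{data}].$$
*The gradients of $\Phi$, of $w\mapsto V^w(s)$ and of $J^h$ are bounded by $L$ and are $L$-Lipschitz, where $L$ depends only on $\sigma,\gamma,\kappa$.*

*Proof.* Extend a stopped episode by dummy proposals at its last state, with zero rewards. Given the data and $\tau_0$, the coefficient of $\gamma^i$ in $h(x_0)\bar Y$ has mean
$$\int f(\tilde a_0,\dots,\tilde a_i)\prod_{j\le i}\pi_w(\tilde a_j|x_j)\,d\tilde a_0\cdots d\tilde a_i.$$
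Here $|f|\le\sigma$, each $x_j$ is a function of the earlier proposals, and none of these functions depends on $w$.

By (P1), $\int\|\nabla\pi_w\|\,da\le\kappa$, and hence $\int|\pi_w-\pi_v|\,da\le\kappa\|w-v\|$. (The gradient of the density is zero wherever the density is zero.) Apply the product rule and integrate from $\tilde a_i$ down to $\tilde a_0$. This shows that the gradient of the product has $L^1$ norm at most $(i+1)\kappa$. Changing one factor at a time and using (P2) shows that this gradient is Lipschitz in $L^1$, with constant $(i+1)(\kappa+i\kappa^2)$.

These bounds justify differentiating under the integral, which produces the factor $\psi_i$. They are summable against $\sigma\gamma^i$. The same calculation, with the transition kernels inserted, applies to $V^w(s)$, and therefore to $J^h$. ∎

We will also use a consequence of symmetric differencing. If $\nabla f$ is $2L$-Lipschitz, then for every $\varepsilon>0$,
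$$\|\nabla f(w)\|\le\varepsilon^{-1}\sup_{\|v-w\|\le\varepsilon}|f(v)|+L\varepsilon.\tag{5}$$

Suppose the episodes of epoch $k$ use the parameters $(w_k,\theta_k)$. Denote the averages of $Y$, $\phi(x_0)Y$, $\phi(x_0)\phi(x_0)^\top$ and $G$ over these $2^k$ episodes by $\hat J_k$, $\hat J_k^\phi$, $\hat\Sigma_k$ and $\hat g_k$.

**Theorem 2** ($\nabla J(w)$ Without Importance Ratios). *Assume (A1)–(A3), (P1) and (P2). Let each $w_k\in\mathcal C$ be determined by the history at the start of epoch $k$ and the coins of earlier epochs. Then, almost surely,*
$$\hat J_k-J(w_k)\to0,\qquad\hat J_k^\phi-J^\phi(w_k)\to0,\qquad\hat\Sigma_k\to\Sigma.$$
*On the event that $(\theta_k)$ is bounded, also $\hat g_k-\nabla J(w_k)\to0$ almost surely.*

*Proof.* Let $h$ be $1$ or a coordinate of $\phi$. Theorem 1 holds simultaneously on a countable dense subset of $\mathcal C$. By Lemma 4 the functions $F_k^h$ are equi-Lipschitz, so $F_k^h\to J^h$ uniformly on $\mathcal C$. By (5), the gradients converge at each interior point. Interior points are dense and the gradients are equi-Lipschitz. Thus, almost surely,
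$$\sup_{w\in\mathcal C}\Big(|F_k^h(w)-J^h(w)|+\|\nabla F_k^h(w)-\nabla J^h(w)\|\Big)\to0.\tag{6}$$

It remains to control the sampling error. Given the data and the earlier coins, the scores are martingale differences, so $\mathbb E[\mathbf 1_{i\le\ell}\|\psi_i\|^2]\le(i+1)\kappa^2$. The variable $\mathbf 1_{\{i<\ell,\,u_i=u\}}\psi_i$ is determined by $\mathcal F_u^+$ and the coins. Given these, $r_{u+1}$ has mean $\bar r_u$ and second moment at most $\sigma^2$. By Minkowski's inequality, $Y$, $G^0$, $\bar G^0$ and $\Psi$ have uniformly bounded second moments.

The same conditioning shows that $h(x_0)(Y-\bar Y)$ and $G^0-\bar G^0$ have mean zero given all the coins and the history at the start of the block. Their epoch averages vanish by Lemma 1.

Now apply Lemma 1 again, conditioning on all the data and on the coins of earlier episodes. The epoch averages of $h(x_0)\bar Y$, $\bar G^0$, $\Psi$ and $\phi(x_0)\phi(x_0)^\top$ differ by $o(1)$ from
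$$F_k^h(w_k),\qquad\nabla F_k^1(w_k),\qquad0,\qquad4^{-k}\sum_{t\in I_k}\phi(s_t)\phi(s_t)^\top,$$
respectively. The claims follow from (4), (6) and (A2). ∎

## 6. Splice-AC: An Actor-Critic on Spliced Episodes

Let $z_0,z_1,\dots$ be a fixed dense sequence in $\mathcal C$, generated on demand. Let $j(k)$ be the exponent of $2$ in $k+1$.

> **Algorithm 1: Splice-AC**
>
> Choose $\theta_0$ and $w_0\in\mathcal C$. For each epoch $k=0,1,\dots$:
>
> 1. Run one spliced episode per block with $(w_k,\theta_k)$, accumulating the sums below as the data arrive.
> 2. **Critic:** $\theta_{k+1}=\theta_k+\alpha\,2^{-k}\sum_{\text{episodes}}\sum_{i\le\ell}\gamma^i\delta_i\,\phi(x_0)$.
> 3. **Actor:** $w_{k+1}=\Gamma\big(w_k+\beta_k\,2^{-k}\sum_{\text{episodes}}\sum_{i\le\ell}\gamma^i\delta_i\,\psi_i\big)$.
> 4. **Comparison (optional):** In parallel, run episodes for the candidate $z_{j(k)}$. If their average return exceeds $\hat J_k$, set $w_{k+1}=z_{j(k)}$ instead.

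The algorithm keeps no table over cells, only the label of the cell that each running episode awaits. It stores $O(n+K)$ real numbers and $O(\log t)$ bits of labels and counters. A time step costs $O(n+K)$ arithmetic operations and a bounded number of evaluations of labels, features, proposals and scores.

### 6.1 Convergence Analysis of Splice-AC

The step sizes satisfy the following condition.

**(S1)** $0<\alpha\le1$, $\beta_k>0$, $\beta_k\to0$ and $\sum_k\beta_k=\infty$.

For convex $\mathcal C$, define
$$\operatorname{gap}(w)=\max_{v\in\mathcal C}\langle\nabla J(w),v-w\rangle,\qquad\mathcal Z=\{w\in\mathcal C:\operatorname{gap}(w)=0\}.$$
The set $\mathcal Z$ consists of the equilibria of the projected gradient ODE.

**Theorem 3** (Convergence of Splice-AC). *Assume (A1)–(A3), (P1), (P2), (F1) and (S1). With probability one:*

*(a) The critic is bounded, and $\hat g_k-\nabla J(w_k)\to0$.*

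*(b) Without the comparison step, and for convex $\mathcal C$,*
$$\frac{\sum_{k\le m}\beta_k\operatorname{gap}(w_k)^2}{\sum_{k\le m}\beta_k}\to0.$$
*If $J(\mathcal Z)$ has empty interior, then $J(w_k)$ converges and $\operatorname{dist}(w_k,\mathcal Z)\to0$.*

*(c) With the comparison step, and with no further condition,*
$$J(w_k)\to\max_{\mathcal C}J,\qquad\operatorname{dist}\big(w_k,\arg\max_{\mathcal C}J\big)\to0.$$

*(d) If $w_{k+1}-w_k\to0$, then $\theta_k-\theta^*(w_k)\to0$. This always applies without the comparison step, and applies with it when the maximizer is unique.*

By Sard's theorem, the condition on $J(\mathcal Z)$ holds when $J$ and $\partial\mathcal C$ are infinitely differentiable.

*Proof.* **(a)** By (4),
$$\theta_{k+1}=(I-\alpha\hat\Sigma_k)\theta_k+\alpha\hat J_k^\phi.$$
Since $0\prec\Sigma\preceq I$, we have $\|I-\alpha\Sigma\|<1$. By the first part of Theorem 2, $\hat\Sigma_k\to\Sigma$ and $\hat J_k^\phi$ is bounded. Hence $(\theta_k)$ is bounded, and the second part of Theorem 2 applies. In particular, $(\hat g_k)$ is bounded and
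$$\|\Gamma(w_k+\beta_k\hat g_k)-w_k\|\le2\beta_k\|\hat g_k\|\to0.\tag{7}$$

**(b)** This is a standard Lyapunov argument (compare Benaïm, 1999). Put $q_k=(w_{k+1}-w_k)/\beta_k$, which is bounded by (7). Projection onto a convex set gives
$$\langle\hat g_k-q_k,\ v-w_{k+1}\rangle\le0\qquad(v\in\mathcal C).$$
Taking $v=w_k$ gives $\langle\hat g_k,q_k\rangle\ge\|q_k\|^2$. Taking arbitrary $v$ and using (a) gives $\operatorname{gap}(w_k)\le D\|q_k\|+o(1)$, where $D=\operatorname{diam}\mathcal C$. Since $\nabla J$ is Lipschitz,
$$J(w_{k+1})-J(w_k)\ge\beta_k\big(D^{-2}\operatorname{gap}(w_k)^2-o(1)\big).\tag{8}$$
Summing (8) proves the first claim, because $J$ is bounded.

Suppose that $J(w_k)$ does not converge. The set $J(\mathcal Z)$ is compact with empty interior, so it misses some nondegenerate closed interval lying strictly between the lower and upper limits. On the preimage of that interval, the gap is bounded away from zero. By (8), for large $k$ the value increases whenever it lies in the interval. Its increments tend to zero, so it eventually cannot cross the interval downward. This is a contradiction.

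Finally, suppose that a limit point $\bar w$ has positive gap. Choose $\varepsilon>0$ so that the gap is bounded away from zero within distance $2\varepsilon$ of $\bar w$. By (8) and $\sum\beta_k=\infty$, the iterates leave this ball after every late visit. A passage from the $\varepsilon$-ball to the outside of the $2\varepsilon$-ball uses total step size at least $\varepsilon/\sup_k\|q_k\|$. It therefore raises $J$ by a fixed positive amount. There are infinitely many such passages, which contradicts the convergence of $J(w_k)$.

**(c)** Apply Theorem 2 to both $(w_k)$ and $(z_{j(k)})$. Whichever way the comparison goes, (7) gives
$$J(w_{k+1})\ge\max\{J(w_k),J(z_{j(k)})\}-\varepsilon_k,\qquad0\le\varepsilon_k\to0.$$
The errors need not be summable. However, each index $j$ occurs once in every $2^{j+1}$ consecutive epochs. Going back to its last occurrence gives, for large $k$,
$$J(w_k)\ge J(z_j)-\sum_{m=k-2^{j+1}}^{k-1}\varepsilon_m.$$
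Thus $\liminf_kJ(w_k)\ge J(z_j)$ for every $j$. Density of $(z_j)$, continuity of $J$ and compactness of $\mathcal C$ prove both claims.

**(d)** Put $\tilde\theta_k=\theta_k-\theta^*(w_k)$. By Theorem 2 and (a),
$$\tilde\theta_{k+1}=(I-\alpha\Sigma)\tilde\theta_k+\theta^*(w_k)-\theta^*(w_{k+1})+o(1).$$
The map $\theta^*$ is Lipschitz by Lemma 4, so $\tilde\theta_k\to0$. The last sentence of (d) follows from (7) and (c). ∎

### 6.2 States That the Learner Cannot Distinguish

With function approximation, the learner may see only an observation $o_t=o(s_t)$ in a standard Borel space. Splicing still works if it matches observed histories.

**Corollary 1** (Hidden States). *Let the data be a two-sided stationary ergodic process satisfying (A1), with $a_t\sim\pi_b(\cdot|s_t)$. Suppose that $\phi$, $\pi_w$ and the unknown $\pi_b$ depend on $s$ only through $o(s)$. Suppose also that $\pi_w(\cdot|s)\ll\pi_b(\cdot|s)$ for $d$-a.e. $s$ and each $w\in\mathcal C$, and assume (P1), (P2), (F1) and (S1). Run Splice-AC with*
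$$\bar s_t=(o_t,r_t,a_{t-1},o_{t-1},r_{t-1},\dots)$$
*as its state. Then Theorem 3 holds for the $J$ and $\theta^*$ of the underlying MDP.*

*Proof.* Use the filtration generated by $\bar s_t$. The ergodic theorem gives (A2) for $(\bar s_t,a_t)$, and (A3) follows as in Section 3.

Let $\tilde Q(\bar s,a)$ and $\tilde V(\bar s)$ be the averages of $Q^w(s,a)$ and $V^w(s)$ over the conditional law of $s_0$ given $\bar s_0=\bar s$. Since $\pi_w$ depends only on the observation, $\tilde V=\int\tilde Q\,d\pi_w$. Given $\bar s_t$, the action $a_t$ is independent of $s_t$. By the tower property,
$$\mathbb E[r_{t+1}+\gamma\tilde V(\bar s_{t+1})\mid\bar s_t,a_t]=\mathbb E[Q^w(s_t,a_t)\mid\bar s_t,a_t]=\tilde Q(\bar s_t,a_t).$$

Thus (2) holds. Apart from boundedness, (2) is all that Theorem 1 uses about the dynamics. For $h$ depending only on the observation, the limit in Theorem 1 is
$$\mathbb E[h(o_0)\tilde V(\bar s_0)]=\mathbb E[h(o_0)V^w(s_0)]=J^h(w).$$
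The conditional second moments of the rewards are still at most $\sigma^2$. The proofs of Theorems 2 and 3 now apply unchanged. ∎

No infinite past has to be stored. List generating sets, with repetitions if needed, so that the $j$-th tests one coordinate at lag at most $j$. If $c_k$ uses the first $\lfloor\sqrt k\rfloor$ sets, shift registers of $O(k)=O(\log t)$ bits suffice. When $\pi_b$ is known, as in Maei (2018), appending $\pi_b(\cdot|s)$ to the observation ensures that it depends only on $o(s)$.

## 7. A Finite-Sample Bound Without a Mixing Time

Under quantitative assumptions, Lemma 2 also gives a rate for the estimates. We measure the error against the objective of the states actually visited,
$$J_k(w)=4^{-k}\sum_{t\in I_k}V^w(s_t),$$
so that even (A2) is unnecessary.

**Theorem 4** (Accuracy of One Epoch). *Assume (A1), (P1) and (P2), and run epoch $k$ with fixed $(w,\theta)$. Suppose that whenever $\|v-w\|\le1$:*

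- *for all $t$, almost surely, $\pi_v(\cdot|s_t)$ has a density $\rho$ with respect to $b_t$, and $\int\rho^2db_t\le\chi$;*
- *$Q^v$ varies by at most $\zeta$ on each cell of level $k$.*

*For any integer $H\ge0$, put*
$$e=\frac{\zeta}{1-\gamma}+\bar V\Big(\gamma^H+2\sqrt{(4\chi)^H(N_k+1)2^{-k}}\Big).$$
*Then, with $C_1$ depending only on $\sigma,\gamma,\kappa$ and $\|\theta\|$,*
$$\mathbb E|\hat J_k-J_k(w)|\le e+C_12^{-k/2},\qquad\mathbb E\|\hat g_k-\nabla J_k(w)\|\le C_1\big(e+\sqrt e+2^{-k/2}\big).$$

*Proof.* Work in one block, with parameter $v$, conditionally on the history at its start. The quantity $m_i(t)=2^k\,\mathbb P(\tau_i=t\mid\text{data})$ is $\mathcal F_t$-measurable. Apply Lemma 2 to
$$y_t^c=m_i(t)\,\pi_v\big(\{a:c_k(s_t,a)=c\}\mid s_t\big).$$
Cauchy–Schwarz within each cell gives $\sum_c(y_t^c)^2/p_t^c\le\chi\,m_i(t)^2$.

Except at the last time of the block, $Z_u=m_{i+1}(u+1)$. The remaining $N_k+1$ lots sum to $2^k\,\mathbb P(\ell=i\mid\text{data})$. Since $m_0=1$, induction and Cauchy–Schwarz give
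$$\mathbb E\sum_tm_i(t)^2\le(4\chi)^i2^k,\qquad\mathbb P(\ell=i)\le\sqrt{(4\chi)^{i+1}(N_k+1)2^{-k}}.$$
As $\chi\ge1$, summing over $i<H$ gives
$$\mathbb E\gamma^\ell\le\gamma^H+2\sqrt{(4\chi)^H(N_k+1)2^{-k}}.$$

In (3), the first two terms have mean zero and the third is at most $\zeta/(1-\gamma)$ in absolute value. Hence $f(v)=\mathbb E[\bar Y-V^v(x_0)]$ satisfies $|f(v)|\le e$. By Lemma 4, $f$ has a $2L$-Lipschitz gradient, so this bound holds simultaneously throughout the unit ball around $w$. Inequality (5) with $\varepsilon=\min(1,\sqrt e)$ gives $\|\nabla f(w)\|\le e+(1+L)\sqrt e$.

Subtract from $Y$ and $G$ the block averages of $V^w(s_t)$ and $\nabla V^w(s_t)$. As in the proof of Theorem 2, the differences have conditional means $f(w)$ and $\nabla f(w)$, and bounded second moments. Lemma 1 completes the proof. ∎

For example, suppose that the $Q^v$ are uniformly Hölder on a cube, with $\lfloor k/2\rfloor$ binary digits shared evenly among the coordinates. Take $H$ to be a small multiple of $k$. Both errors then decay as a power of the number of samples, with no assumption of stationarity or recurrence. We do not claim that the exponent is optimal.

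## 8. Counterexamples

**Coverage cannot be dropped.** Consider stationary ergodic data with a fixed behavior policy $\pi_b$, under (A1), (P1) and (P2). Call $w$ *covered* if $d\otimes\pi_w\ll\mu$. Equivalently, $\pi_w(\cdot|s)\ll\pi_b(\cdot|s)$ for $d$-a.e. $s$. If every $w\in\mathcal C$ is covered, then (A3) holds. The usual identifiability argument gives a converse.

**Proposition 1** (Necessity of Coverage). *Suppose that $\mathcal C$ contains a covered and an uncovered parameter. Then two bounded modifications of the rewards give the same law of the data and disjoint sets of maximizers. No algorithm converges to the maximizers in both problems, even if it knows $\pi_b$.*

*Proof.* Let $w'$ be covered and $w''$ uncovered. Choose $E$ with $\mu(E)=0<(d\otimes\pi_{w''})(E)$. Let $O(w)\ge0$ be the objective for the reward $\mathbf 1_E$. It is continuous, and $O(w'')>0$.

Since $d$ is invariant, induction shows that every state-action marginal of $\pi_{w'}$ started from $d$ is absolutely continuous with respect to $\mu$. So $O(w')=0$.

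Adding $\pm\lambda\mathbf 1_E$ to the rewards leaves the data unchanged almost surely, and changes the objective to $J\pm\lambda O$. A maximizer of $J+\lambda O$ has $O\ge O(w'')-2\bar V/\lambda$. A maximizer of $J-\lambda O$ has $O\le2\bar V/\lambda$. For $\lambda>4\bar V/O(w'')$, the two compact sets of maximizers are disjoint. ∎

**Gradient steps alone need not reach a stable equilibrium.** Maei's Theorem 3 names the *asymptotically stable* equilibria as the limit set, whereas our Theorem 3(b) allows all equilibria. The stronger wording fails under his assumptions.

Take one state, actions $\{0,1\}$, reward equal to the action, and uniform behavior. Let $\mathcal C=[-1,1]$ and $\pi_w(1)=1/(1+e^{-\sin^2w})$. At the initial point $w=0$ both scores vanish, so Gradient-AC never moves. This point is the unique minimizer of $J$ and is unstable. With the comparison step, Splice-AC converges to the set of maximizers $\{-1,1\}$.

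## 9. Conclusions and Future Works

A linear-complexity off-policy actor-critic can converge without finite states, mixing, knowledge of the behavior policy or accurate features. A law of large numbers and qualitative coverage are enough. For stationary ergodic behavior and a policy class containing at least one covered policy, coverage of the class is exactly the condition under which its maximizers can be learned for all reward functions.

This generality has costs. The parameters change only once per epoch, cells recur slowly in high dimension, and the global guarantee comes from a search that can be very slow for large $K$. Theorem 3 is asymptotic, and Theorem 4 bounds the estimation error only. Natural next steps are more frequent updates when the data do mix, learned partitions, and optimal rates under a memory constraint.

## References

Bai, Q., Han, Y., Wen, Y., Xu, W., Zhou, Z. (2025). Functional critics for off-policy actor-critic: From stability to exploration. arXiv:2509.22964.

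Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

Blanchard, M. (2022). Universal online learning: An optimistically universal learning rule. *COLT*.

Chen, Z., Khodadadian, S., Maguluri, S. T. (2021). Finite-sample analysis of off-policy natural actor-critic with linear function approximation. arXiv:2105.12540.

Degris, T., White, M., Sutton, R. S. (2012). Off-policy actor-critic. *ICML*.

Fonteneau, R., Murphy, S., Wehenkel, L., Ernst, D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.

Giegrich, M., Oomen, R., Reisinger, C. (2023). K-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836.

Hamza, I., Chen, Z. (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.

Hanneke, S. (2021). Learning whenever learning is possible: Universal learning under general stochastic processes. *JMLR* 22.

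Imani, E., Graves, E., White, M. (2018). An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*.

Maei, H. R. (2018). Convergent actor-critic algorithms under off-policy training and function approximation. arXiv:1802.07842.

Mandel, T., Liu, Y.-E., Brunskill, E., Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.

Morvai, G., Yakowitz, S., Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *Annals of Statistics* 24, 370–379.

Nobel, A. B. (1999). Limits to classification and regression estimation from ergodic processes. *Annals of Statistics* 27, 262–273.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5, 595–620.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 229–256.

Xu, T., Yang, Z., Wang, Z., Liang, Y. (2021). Doubly robust off-policy actor-critic: Convergence and optimality. *ICML*.

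Zhang, S., Liu, B., Yao, H., Whiteson, S. (2020). Provably convergent two-timescale off-policy actor-critic with function approximation. *ICML*.
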